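# Mean Field Games Beyond Extinction: Cohorts, Cascades and Poisson Endgames under Coupling through the Survivors' Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-agent games in which agents from finitely many subpopulations choose controls and individual stopping times. Drifts and running costs depend on the average over the agents who have not yet stopped. The states are nondegenerate diffusions on a torus, there is no major agent, and strategies are decentralized and common to each subpopulation. A vanishing fraction of the population can determine the average, and the usual mean field game then fails to describe the limit. We identify the limit. It consists of mean field games played by successively smaller cohorts, cascades in which the population thins out infinitely fast, and a final Poisson game among finitely many survivors. Equilibria of this model exist. Nash equilibria, and more generally profiles whose regret per survivor vanishes uniformly in time, converge to them along subsequences. Conversely, every limit equilibrium arises from such profiles. Exact Nash equilibria can form cascades, and in a robust class of games they must end in a nontrivial Poisson game. Against fully informed deviations, the best regret per survivor that can be guaranteed is of exact order $1/\log N$.

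## 1 Introduction

Mean Field Game (MFG) theory replaces a large population by a deterministic flow of distributions, against which each agent optimizes [2, 3]. For games of continuous control this replacement is justified in both directions. Suitably defined mean field equilibria generate approximate Nash equilibria, and they account for the limits of such equilibria [4, 5].

Games with stopping have been studied in [6–10], and their convergence problem in [11]. In these works the interaction is normalized by the initial population, so the last few agents have no influence. Campi and Fischer [12] normalize by the number of survivors. Their exits occur by absorption at a boundary, and with nondegenerate noise a positive fraction always survives.

The hybrid games of Firoozi, Pakniyat and Caines [1] combine the two features. Agents stop voluntarily, and they interact through the average state of those still present. Under algebraic conditions, each subpopulation in [1] stops at one deterministic time. Individual stopping times and a larger number of subpopulations are left open there.

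This combination hides a singularity. An agent who stays when everyone else leaves *is* the mean field. The $\epsilon$-Nash theorem of [1] compares continuous inputs within each discrete state, so it does not address such an agent. More generally, any number of survivors between $1$ and $o(N)$ can govern the game while being invisible at scale $N$. This paper determines what the large population limit then is. The contributions are the following.

- Theorem 1 approximates the finite game by a mean field followed by an interacting Poisson system. Its constants depend neither on the strategies nor on the fraction that has stopped.
- Theorem 2, the main result, gives existence of limit equilibria and both directions of convergence. It allows state-dependent stopping, coupled dynamics, any finite number of subpopulations and any finite horizon. No monotonicity or smallness is assumed.
- Theorem 3 shows that decentralized strategies achieve regret $O(1/\log N)$ per survivor against fully informed deviations. In general this order cannot be improved.
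- Propositions 2 and 3 show that both non-classical regimes occur in exact Nash equilibria, already with two subpopulations and quadratic tracking costs.

All results concern bounded coefficients on a torus, nondegenerate noise, and profiles that are symmetric within subpopulations. There is no major agent, and exit costs may not depend on the mean field. The LQG model of [1] is therefore the motivation, not a special case.

Several ingredients come from earlier work. Poisson games are due to Myerson [13]. In [14] they arise as limits of games with exogenously small participation probabilities, whereas here participation is decided in equilibrium. The entropy method for propagation of chaos is that of [15, 16], and the Poisson approximation uses Stein's method as in [17]. The new estimates are a self-normalized version of the entropy method and a leave-one-out bound that remains effective on events of probability $1/N$.

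Section 2 treats a single agent and Section 3 the finite game. Section 4 presents the limit model and the theorems. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

## 2 Control and Stopping Strategies for a Single Agent

Let $E=\{1,\dots,K\}\times\mathbb T^d$. The first coordinate is the agent's subpopulation, or type, and never changes. Put $E_k=\{k\}\times\mathbb T^d$. Let $U$ be a compact metric space, $\mathbb B$ the closed unit ball of a Euclidean space, and $T<\infty$.

**Assumption 1.** The maps $\varphi:E\to\mathbb B$, $b(t,x,u)\in\mathbb R^d$, $\beta(t,x,z)\in\mathbb R^d$, $\ell(t,x,u)\in\mathbb R$ and $f(t,x,z)\in\mathbb R$ are continuous for $t\in[0,T]$, $x\in E$, $u\in U$, $z\in\mathbb B$. Moreover, $b,\beta$ are uniformly Lipschitz in $x$, and $\beta,f$ are uniformly Lipschitz in $z$.

Let $\Omega$ be the space of paths $\omega=(X,W,u,\tau)$. Here $X,W$ are continuous, $u$ is a relaxed control with the weak topology, and $\tau\in[0,T]$. Functions of $u_t$ are integrated against $u_t$. The $\sigma$-field $\mathcal F_t$ is generated by $X,W,u$ up to time $t$ and the events $\{\tau\le r\}$, $r\le t$. We add a time $0-$, with $\mathcal F_{0-}=\sigma(X_0)$ and $\{\tau>0-\}=\Omega$.

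The map $\theta_s$ erases the past. It replaces $X,W,\tau$ by $X_{\cdot\vee s}$, $W_{\cdot\vee s}-W_s$, $\tau\vee s$, and the control before $s$ by a fixed constant.

A *field* is a measurable $\gamma(t,x)\in\mathbb R^d$ obeying the same bound and Lipschitz constant in $x$ as $\beta$. We write $\gamma^n\to\gamma$ if $\int_0^t\gamma^n(r,x)dr\to\int_0^t\gamma(r,x)dr$ for all $t,x$. A *plan from $s$ in $\gamma$* is a probability on $\theta_s\Omega$ under which $W$ is an $(\mathcal F_t)$-Brownian motion on $[s,T]$ and

$$dX_t=[b(t,X_t,u_t)+1_{t<\tau}\gamma(t,X_t)]dt+dW_t .$$

The path after $\tau$ plays no role. Whenever we alter $\tau$, the path is continued by this equation.

An *intensity* is a nonnegative multiple of a plan, and $|\Gamma|$ denotes its mass. Let $\Gamma_t$ be the image under $\theta_t$ of the restriction of $\Gamma$ to $\{\tau>t\}$, with $\Gamma_{0-}=\Gamma$. Put $[\Gamma]_t=\Gamma(X_t\in\cdot\mid\tau>t)$. A *revision of $\Gamma$ at $t$* is an intensity, from the same time and in the same field, that agrees with $\Gamma$ on $\mathcal F_t$.

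**Lemma 1.** Let $s_n\to s$ and $\gamma^n\to\gamma$.

(a) Any sequence of plans from $s_n$ in $\gamma^n$ has a subsequence converging weakly to a plan from $s$ in $\gamma$.

(b) Let $\Gamma$ be a plan from $s$ in $\gamma$, and let $\mu_n$ converge to its initial law. Then $\Gamma$ is a limit of plans from $s_n$ in $\gamma^n$ with initial laws $\mu_n$, under which $\tau>s_n$ if $s_n<T$.

(c) Let $\Pi^n\to\Pi$ be as in (a), $s_n\le t_n\to t<T$, and $\Pi^n(\tau>t_n)\to\Pi(\tau>t)$. Every revision of $\Pi$ at $t$ is a limit of revisions of $\Pi^n$ at $t_n$.

(d) Under a plan from $s$, $X_t$ has a bounded density for $t>s$. If the control is constant and $\tau\ge t$, this density is bounded away from zero on each $E_k$ of positive initial mass.

*Proof.* Part (a) is the compactness argument of [18]. Bounded drifts give tightness. The equation passes to the limit because the fields are equi-Lipschitz. The Brownian property passes to the limit at times that are not atoms of $\tau$, and then at all times by right continuity.

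For (b), couple the initial states so that they converge. Use the control and noise increments of $\Gamma$, adding independent noise on $[s_n,s]$ if needed. Stop at $(\tau\vee(s_n+1/n))\wedge T$. The states converge by Gronwall's inequality.

For (c), couple the pasts up to $t_n$ and $t$ so that they converge. By hypothesis, the two survival events then differ with vanishing probability. Sample the future from the revision given the limit past. Copy its noise and control as in (b), and its exit time on $\{\tau^n>t_n\}$.

For (d), an Itô process with bounded drift and unit diffusion has the marginals of a Markov diffusion with bounded drift [19]. The transition density of the latter has two-sided Gaussian bounds [20]. $\square$

## 3 Hybrid Games Coupled through the Survivors' Average

### 3.1 Problem Description

**Assumption 2.** Subpopulation $k$ has $\pi_kN+O(1)$ agents, where $\pi_k>0$. Initial states are independent, with law $\mu_0^k$ on $E_k$ in subpopulation $k$.

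Put $\mu_0=\sum_k\pi_k\mu_0^k$. Let $N_t$ be the number of agents with $\tau_i>t$, and $m^N_t$ the empirical distribution of their states. Put $z_t=m_t^N(\varphi)$, with $z_t=0$ if $N_t=0$. Until it stops, agent $i$ follows

$$dX_i=[b(t,X_i,u_i)+\beta(t,X_i,z_t)]dt+dW_i. \tag{1}$$

Its cost from time $t$ onward is

$$c_t=\int_t^T1_{r<\tau_i}\,[\ell(r,X_i,u_i)+f(r,X_i,z_r)]\,dr. \tag{2}$$

A smooth exit cost $g(\tau_i,X_i(\tau_i))$ can be absorbed into $\ell$ and $f$ by Itô's formula. Constants $C$ depend only on the data in Assumptions 1 and 2.

### 3.2 Dynamics and Costs: Finite Population

We use the weak formulation. A *strategy* for type $k$ is a plan from $0$ in the zero field with initial law $\mu_0^k$. It describes a randomized rule based on the agent's own path. For any field, Girsanov's transformation identifies strategies with plans in that field, and it preserves revisions. A *profile* assigns one strategy to each subpopulation.

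Fix a measurable $\bar z:[0,T]\to\mathbb B$. Let $P_i$ be the plan of agent $i$ in the field $\beta(t,x,\bar z_t)$, and put

$$P=\bigotimes_iP_i,\qquad \Lambda^N=\sum_iP_i,\qquad n(t)=\Lambda^N(\tau>t).$$

For a finite configuration $\Xi$ of paths, with survivors' average $z_t$, define the stochastic exponential

$$Z_{r,s}(\Xi)=\mathcal E\Big(\sum_{\omega\in\Xi}\int_r^s1_{t<\tau}[\beta(t,X_t,z_t)-\beta(t,X_t,\bar z_t)]\cdot dW_t\Big). \tag{3}$$

The law of the game is $P^N=Z_{0,T}P$, with expectation $E^N$. Under it, (1) holds with the Girsanov-shifted noises. The law of the states, controls and exit times does not depend on $\bar z$.

A revision $\Lambda'$ of $\Lambda^N$ at $t$ specifies a revised strategy for each type. Let $\mathcal J^N_t(\Lambda')$ be the sum over $i$ of agent $i$'s expected $c_t$ when it alone adopts the revision. The total *regret* at $t$ is

$$\mathcal R^N(t)=\sup_{\Lambda'}\,[\mathcal J^N_t(\Lambda^N)-\mathcal J^N_t(\Lambda')].$$

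**Definition 1.** A profile is *persistently $\epsilon$-Nash* if
$$\mathcal R^N(t)\le\epsilon\,(1+E^NN_t)\qquad\text{for } t\in\{0-\}\cup[0,T).$$
It is so *against informed deviations* if this remains true when the deviator's revision may depend, non-anticipatively, on the paths of all other agents.

For $\epsilon=0$ the first notion is ordinary Nash equilibrium in decentralized strategies. At $t=0-$ it is the usual $\epsilon$-Nash property, up to a constant factor. The later conditions matter because the usual property allows a small fraction of agents to behave arbitrarily, and that fraction may later be the whole mean field.

**Lemma 2.** Fix $s$ and a finite number of agents. Suppose their plans from $s$ converge, $\bar z^n\to\bar z$ a.e. on $[s,T]$, and $s\le t_n\to t$. Then the product laws weighted by $Z_{s,T}$ converge, and so do the expectations of $Z_{s,T}c_{t_n}$. The same holds for Poisson configurations with convergent intensities, with or without one added agent.

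*Proof.* Realize the convergence almost surely. The integrands in (3) are bounded and converge a.e. Replace them by their averages over $[t-h,t]$. The resulting stochastic integrals converge, by integration by parts. By Itô's isometry, the replacement error vanishes in $L^2$ as $n\to\infty$ and then $h\to0$. The densities are bounded in $L^2$, which proves the first claim. For the second, condition on the number of points and use dominated convergence. $\square$

**Proposition 1.** For every $N$ there is a profile that is a Nash equilibrium.

*Proof.* The strategy sets are convex, and compact by Lemma 1. An agent's cost is affine in its own strategy, and jointly continuous by Lemma 2. Apply the Kakutani–Fan–Glicksberg theorem to the best responses of the $K$ types. $\square$

## 4 Mean Field–Poisson Approach

### 4.1 Evolution of the Mean Field through Extinction

Call $\bar z$ a *reference* for a profile if

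$$\big|\Lambda^N[(\varphi(X_t)-\bar z_t)1_{\tau>t}]\big|\le\sqrt{1+n(t)}\quad\text{for a.e. }t. \tag{4}$$

Every profile has a *canonical* reference, which solves

$$\bar z_t=\frac{\Lambda^N[\varphi(X_t)1_{\tau>t}]}{1+n(t)}. \tag{5}$$

Indeed, by Pinsker's inequality, changing $\bar z$ to $\bar z'$ changes the right side by at most $CN(\int_0^t|\bar z-\bar z'|^2)^{1/2}$. Hence Picard iteration converges.

We compare the game with a two-stage model. Before a time $s$, an agent faces the deterministic path $\bar z$. After $s$, it interacts with a Poisson configuration $\Xi$ of intensity $\Lambda_s$. For an intensity $\Gamma$, define

$$V_t^s(\Gamma)=\int \mathrm E\big[(Z_{s,T}\,c_t)(\Xi+\delta_\omega)\big]\,\Gamma_s(d\omega),\qquad t\ge s,$$

$$J_t^s(\Gamma)=\Gamma\Big[\int_{t\wedge s}^s1_{r<\tau}[\ell+f(r,X_r,\bar z_r)]dr\Big]+V^s_{t\vee s}(\Gamma). \tag{6}$$

Here $c_t$ is the cost of the added agent $\omega$. The interacting Poisson system itself has law $\mathbb Q_s=Z_{s,T}\,\mathrm{Poi}(\Lambda_s)$. In the next theorem, $\Lambda_s=\Lambda^N_s$. Put

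$$\rho(r)=\int_0^r\frac{dt}{1+n(t)},\qquad \Delta(r,s)=(1+n(s))\rho(r)^{1/4}+\frac{(1+n(s))^2}{N}+\sqrt{s-r}.$$

**Theorem 1 (Uniform approximation).** Under Assumptions 1 and 2, the following hold for every profile, every reference and all $0\le r\le s\le T$.

(a) $E^N[N_t|z_t-\bar z_t|^2]\le C$ for a.e. $t$. Both relative entropies between $P^N$ and $P$ are at most $C$. The ratio $(1+E^NN_t)/(1+n(t))$ lies in $[1/C,C]$.

(b) The $P^N$-law of $\{\theta_s\omega_i:\tau_i>s\}$ is within $C\Delta(r,s)$ of $\mathbb Q_s$ in total variation.

(c) For every $t$ and every revision $\Lambda'$ at $t$,
$$|\mathcal J^N_t(\Lambda')-J^s_t(\Lambda')|\le C(1+n(t))\sqrt{\Delta(r,s)}.$$

*Proof.* See Appendix A.

### 4.2 Dynamics and Costs: Infinite Population

A *history* consists of three objects:

- a time $t^*\in[0,T]$, after which only finitely many agents remain;
- a measurable family $(\nu_t)_{t<t^*}$ of probabilities on $\mathcal P(E)$, describing the possibly rapidly oscillating distribution of the survivors;
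- an *endgame*, that is, intensities $\Lambda_s$ from $s$, for $t^*<s\le T$, with $(\Lambda_s)_t=\Lambda_t$ for $s\le t$.

After $t^*$ put $\bar z_t=\Lambda_t[\varphi(X_t)]/(1+|\Lambda_t|)$. All plans and intensities associated with the history are taken in the field

$$\gamma(t,x)=\int\beta(t,x,\mu(\varphi))\,\nu_t(d\mu)\ \ (t<t^*),\qquad \gamma(t,x)=\beta(t,x,\bar z_t)\ \ (t>t^*).$$

Let $D$ consist of $T$ and the continuity points of $s\mapsto|\Lambda_s|$. Limits $s\downarrow t^*$ are taken in $D$. If $t^*=T$, they mean evaluation at $s=T$, with $\Lambda_T=0$.

Define $J^s_t$ by (6), replacing $f(r,x,\bar z_r)$ by $\int f(r,x,\mu(\varphi))\nu_r(d\mu)$ for $r<t^*$. For a plan from $t\le t^*$, put

$$J_t(\Gamma)=\lim_{s\downarrow t^*}J^s_t(\Gamma).$$

Let $v(t,\mu)$ be the minimum of $J_t$ over plans with initial law $\mu$. For $t\in D$, let $\mathbb Q^{(t)}$ be the limit, as $s\downarrow t^*$, of the $\mathbb Q_s$-law of $\{\theta_t\omega:\tau>t\}$. Appendix B.1 shows that these limits exist and that $v$ is continuous.

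Profiles *converge* to the history if the following hold under $P^N$:

- $N_t\to\infty$ in probability for each $t<t^*$;
- $\delta_{m^N_t}(d\mu)dt\to\nu_t(d\mu)dt$ weakly on $[0,t^*]$, in probability;
- for each $t\in D$, the configuration of future states, controls and exit times of the survivors at $t$ converges in law to that given by $\mathbb Q^{(t)}$.

### 4.3 Consistency Conditions and $\epsilon$-Nash Equilibria

Let $\Pi$ be a plan from $t\le t^*$, and let $e$ be the essential supremum of $\tau$ under $\Pi$. Call $\Pi$ a *cohort*, with *lifetime* $(t,e)$, if it minimizes $J_t$ for its initial law, $e\le t^*$, and

$$\nu_r=\delta_{[\Pi]_r}\quad\text{for a.e. }r\in(t,e).$$

Thus a cohort solves a classical MFG for as long as it lasts.

**Definition 2.** A history is a *mean field–Poisson equilibrium* if:

- **(E1)** there is a cohort from time $0$ with initial law $\mu_0$;
- **(E2)** for $\nu_t(d\mu)dt$-a.e. $(t,\mu)$, there is a cohort from $t$ with initial law $\mu$;
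- **(E3)** as $s\downarrow t^*$,
$$\epsilon_s:=\sup_{s\le t<T}\ \sup_{\Gamma}\ \frac{V^s_t(\Lambda_s)-V^s_t(\Gamma)}{1+|\Lambda_t|}\longrightarrow0,$$
where $\Gamma$ ranges over the revisions of $\Lambda_s$ at $t$, and $\epsilon_T=0$.

Condition (E3) is Nash optimality for a Poisson game whose population may be infinite at time $t^*$. If $\beta=0$, it says that each $\Lambda_s$ is an exact equilibrium of its Poisson game. If the cohort in (E1) lasts until $T$, Definition 2 reduces to the classical notion.

The *cascade set* $B$ is $[0,t^*]$ minus the union of all cohort lifetimes. At almost every time in $B$, infinitely many agents remain, but almost all of them are about to leave. Put $h=f+\min_u\ell$. An equilibrium is *solvent* if no subpopulation runs a loss during a cascade:

$$\int\!\!\int_{E_k}h(t,x,\mu(\varphi))\,\mu(dx)\,\nu_t(d\mu)\le0\quad\text{for all $k$ and a.e. }t\in B. \tag{7}$$

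**Theorem 2 (The large population limit).** Let Assumptions 1 and 2 hold.

(a) Any sequence of persistently $\epsilon_N$-Nash profiles, with $N\to\infty$ and $\epsilon_N\to0$, has a subsequence converging to a mean field–Poisson equilibrium.

(b) If $\epsilon_N\log N\to0$, this equilibrium can be taken solvent. In particular this holds for Nash equilibria, so solvent equilibria exist.

(c) Every mean field–Poisson equilibrium is the limit of persistently $\epsilon_N$-Nash profiles for some $\epsilon_N\to0$.

*Proof.* See Appendix B.

**Theorem 3 (The accuracy of decentralized strategies).** Let Assumptions 1 and 2 hold.

(a) For all large $N$, some profile is persistently $(C/\log N)$-Nash against informed deviations and satisfies $E^NN_t\ge\sqrt N/C$ for all $t<T$.

(b) For each game in Proposition 2 below there is $c>0$ such that, for all large $N$, no profile is persistently $(c/\log N)$-Nash against informed deviations.

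*Proof.* See Appendix D.

## 5 Examples

Let $K=2$. Suppose there is a linear function $y$ with $y(\varphi(x))=1_{E_2}(x)$. Then $y(z_t)$ is the share of type 2 among the survivors.

**Proposition 2 (The Poisson game can be unavoidable).** Let $0<c_1<c_2<1$ and $c_1<\pi_2^2$. There is $\eta_0>0$ with the following property. Suppose that

$$|\ell(t,x,u)+f(t,x,z)-(y(z)^2-c_k)|\le\eta_0$$

for all $t,u$, all $x\in E_k$ and all $z$ in the convex hull of $\varphi(E)$. The drifts $b,\beta$ are arbitrary, subject to Assumption 1. Then every solvent equilibrium has $t^*=0$, and $\Lambda_t$ gives positive mass to type 2 for all small $t>0$.

*Proof.* See Appendix C.

So along Nash equilibria of these games, all but $O(1)$ agents leave immediately, yet the game does not empty with certainty. The survivors' average stays random in the limit.

A synchronized exit at time $0$ is optimal in the infinite population if agents expect $y=1$ afterwards. In the finite game, however, a type 1 agent gains at least $(c_1-\eta_0)T$ by staying alone. Also, the profiles of Theorem 3(a) have $t^*=T$ in the limit, so the rate condition in Theorem 2(b) is sharp.

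The unperturbed running costs have the tracking form used in [1]. With constant states $x_1=2$ and $x_2=1$, the survivors' mean is $\bar x=2-y$. Then $(x_1-\bar x)^2=4(x_2-\bar x/2)^2=y^2$. The constants $c_k$ correspond to exit costs $c_k(T-\tau)$. The mechanism resembles Schelling's tipping model [21].

**Proposition 3 (Cascades occur in exact equilibria).** Let $\beta=0$, $\ell=0$, $\pi_1=\pi_2$, and $f=(1_{E_2}(x)-y(z))^2-c$ with $1/4<c<1/2$. Define $p\in(0,1/2)$ by $p^2+(1-p)^2=2c$. For each $\alpha\in(0,1)$ there are Nash equilibria for which, in probability,

$$\frac{\log N_t}{\log N}\to1-(1-\alpha)\frac tT\quad(t<T),\qquad \delta_{y(z_t)}dt\to\tfrac12(\delta_p+\delta_{1-p})dt .$$

*Proof.* See Appendix C.

In this example the whole horizon is a cascade, and the oscillation described by $\nu$ actually occurs.

## 6 Conclusions

For the games considered here, the large population limit has three regimes: cohorts, cascades and a Poisson endgame. Together they describe the limits of persistently approximate Nash equilibria, and none of the three can be omitted.

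We have not determined which solvent equilibria are limits of exact Nash equilibria. Other open cases are an observed major agent, asymmetric profiles, exit costs that depend on the survivors' average, and unbounded LQG dynamics. In the last case the survivors may be outliers whose states are not tight.

## Appendix A. Proof of Theorem 1

### A.1 A self-normalized entropy estimate

A *background* is one of three independent populations: the $N$ agents, all but one of them, or a Poisson configuration whose intensity satisfies (4). In this subsection $P$, $N_t$ and $z_t$ refer to the background. Put

$$\xi_t=N_t|z_t-\bar z_t|^2,\qquad q_t=\frac{1+\xi_t}{1+N_t}\le4,$$
$$\zeta_t=1+\xi_t+(n(t)+N_t)1_{|N_t-n(t)|>n(t)/2}.$$

Considering the two values of the indicator gives $q_t\le C\zeta_t/(1+n(t))$.

**Lemma 3.** Let $Q=Z_{a,a'}P$ for any time window $[a,a']$, possibly of zero length. Then $E^Q\zeta_t^2\le C$ for a.e. $t$, and $E^Q(\log Z_{a,a'})^2\le C$.

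*Proof.* Write $n=n(t)$ and $S=\sum1_{\tau>t}(\varphi(X_t)-\bar z_t)$. Then $\xi_t=|S|^2/N_t\le\min(2|S|,4N_t)$. We have $|E^PN_t-n|\le1$, and $|E^PS|\le\sqrt{1+n}+2$ by (4). For $Y=S$ or $Y=N_t$, Bernstein's inequality gives

$$P(|Y-E^PY|>x)\le Ce^{-cx^2/(n+x)}.$$

Suppose $\zeta_t>1+x$. If $|N_t-n|\le n/2$, then $|S|\ge\max(\sqrt{xn/2},x/2)$. Otherwise $x<5(n+N_t)\le25|N_t-n|$, so $|N_t-n|\ge\max(n/2,x/25)$. For $x$ above a fixed constant, each event has probability at most $Ce^{-c'x}$. Hence $E^Pe^{\lambda\zeta_t}\le C$ for a fixed $\lambda>0$.

Let $Z_t$ be the density process of $Q$. Splitting according to whether $\lambda\zeta_t\le2\log Z_t$ gives

$$E^Q\zeta_t^2\le\frac4{\lambda^2}E^Q(\log Z_t)^2+E^P[\zeta_t^2e^{\lambda\zeta_t/2}].$$

Under $Q$, $\log Z$ is a martingale plus half its bracket, and the bracket has rate at most $C\xi_t$. Therefore $E^Q(\log Z_t)^2\le C\int^tE^Q\zeta_r^2\,dr$. These quantities are finite, since the initial number of agents has the same law under $P$ and $Q$. Gronwall's inequality completes the proof. $\square$

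This proves part (a). For the reverse entropy, use the bound $C\int E^P\xi_t\,dt$. For the last assertion, use $N_t\le2n(t)+\zeta_t$, $n(t)\le2N_t+\zeta_t$, and right continuity.

### A.2 Leaving one agent out

Fix a window and a revision $\Lambda'$ at $t$. Let agent $i$ use the revision. Let $Z^{-i}$ be (3) computed without agent $i$, and put $L=Z/Z^{-i}$. Let $Q^{-i}$ be the revised product law weighted by $Z^{-i}$ over the window. Under $Q^{-i}$ the others ignore agent $i$, which moves in the deterministic field.

Let $\mathbb M=\sum_iQ^{-i}$, where in the $i$th term $\tau$ and $L$ refer to agent $i$. Put

$$w=1+n(t),\qquad \|Y\|_p^p=w^{-1}\,\mathbb M[1_{\tau>t}|Y|^p].$$

These are norms for a measure of mass at most one.

**Lemma 4.** For $[a,a']$ inside the window, $\|L_{a,a'}-1\|_4\le C\rho(a')^{1/4}$. This also holds for informed revisions, and for an agent of intensity $\Lambda'_s$ added to a $\mathrm{Poi}(\Lambda^N_s)$ background.

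*Proof.* Let $z_r^+$ be the average including the tagged agent. While that agent is present,

$$|z_r^+-z_r|\le\frac2{1+N_r},\qquad |z_r^+-\bar z_r|^2\le8q_r. \tag{8}$$

So under $Q^{-i}$, $L$ is the exponential of a martingale whose bracket has rate at most $C1_{r<\tau}q_r$. The Burkholder–Davis–Gundy inequality, $q\le4$ and $L^4\le8+8|L-1|^4$ give

$$\mathbb M|L_{a,a'}-1|^4\le C\int_a^{a'}\big(\mathbb M[1_{\tau>r}q_r^2]+\mathbb M|L_{a,r}-1|^4\big)dr .$$

The event $\{\tau>r\wedge t\}$ is independent of the background, even for an informed revision. By Lemma 3,

$$\mathbb M[1_{\tau>r}q_r^2]\le\frac{C\,n(r\wedge t)}{(1+n(r))^2}\le\frac{Cw}{1+n(r)}.$$

Apply Gronwall's inequality. $\square$

### A.3 Proof of (b)

Let $\Xi$ be the configuration of the paths *up to time $s$* of the survivors at $s$. Let $\sigma$ be its mean measure under $P$, so $|\sigma|=n(s)$. By Lemma 3 and Pinsker's inequality, $Z_{0,s}P$ is within $C\sqrt{s-r}$ of $Q=Z_{0,r}P$ in total variation.

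Use Lemma 4 with the window $[0,r]$ and no revision. Taking $t=0-$ and using symmetry gives $E^{Q^{-i}}|L_{0,r}-1|\le C\rho(r)^{1/4}$. Also $P_i(\tau>s)\le Cn(s)/N$. With $\Xi^{-i}$ the configuration without agent $i$, it follows that

$$\|\mathrm{Law}_{Q^{-i}}(\Xi^{-i})-\mathrm{Law}_Q(\Xi)\|_{TV}\le C\rho(r)^{1/4}+Cn(s)/N. \tag{9}$$

For $|G|\le2$,

$$E^Q\sum_{\omega\in\Xi}G(\omega,\Xi-\delta_\omega)=\sum_iE^{Q^{-i}}[L_{0,r}1_{\tau_i>s}G(\omega_i,\Xi^{-i})].$$

Remove $L_{0,r}$ by Lemma 4 with $t=s$. Then use independence under $Q^{-i}$ and (9). This yields

$$\Big|E^Q\sum_{\omega\in\Xi}G(\omega,\Xi-\delta_\omega)-E^Q\!\int G(\omega,\Xi)\sigma(d\omega)\Big|\le C\Delta(r,s). \tag{10}$$

For a configuration $\chi$, let $\chi^a$ keep each point with probability $a$ and add an independent $\mathrm{Poi}((1-a)\sigma)$ configuration. Given $|F|\le1$, put $G(\omega,\chi)=\mathrm E[F(\chi^a+\delta_\omega)-F(\chi^a)]$. The difference in (10) is then $\frac d{da}\mathrm EF(\Xi^a)$. Integrating over $a\in[0,1]$ shows that the law of $\Xi$ is within $C\Delta(r,s)$ of $\mathrm{Poi}(\sigma)$.

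Given the survivors' pasts, their futures have the same law in the finite and Poisson systems: independent continuations weighted by $Z_{s,T}$. This proves (b). By (9), the same bound holds for the system with one agent omitted.

### A.4 Proof of (c)

Use the window $[0,T]$, so that $\mathcal J_t^N(\Lambda')=\mathbb M[L_{0,T}c_t]$.

In the cost incurred before $s$, the martingale property replaces $L_{0,T}$ by $L_{0,s}$. Replace $L_{0,s}$ by $1$ using Lemma 4. Then replace $z^+$ by $\bar z$ using (8) and Lemma 3. The result is the first term of (6), with error at most

$$Cw\rho(s)^{1/4}+Cw\int_0^s(1+n(a))^{-1/2}da\le Cw\rho(s)^{1/4}. \tag{11}$$

The remaining cost is $\mathbb M[L_{0,s}L_{s,T}c_{t\vee s}]$. Removing $L_{0,s}$ changes it by at most $Cw\|L_{0,s}-1\|_2\|L_{s,T}\|_2\le Cw\rho(s)^{1/4}$. What is left is the sum over $k$ of the expectations of

$$G_k=\int1_{X_s\in E_k}L_{s,T}\,c_{t\vee s}\,d\Lambda'_s .$$

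Each $G_k$ is a function of the futures of the other survivors. Their law is absolutely continuous with respect to $\mathbb Q_s$, so one version of $G_k$ serves under both laws. Moreover $\sum_kE^{\mathbb Q_s}G_k=V^s_{t\vee s}(\Lambda')$.

By Cauchy–Schwarz and Lemma 4, $G_k$ has second moment at most $Cw^2$ under both laws. By A.3, its two expectations differ by at most $Cw\sqrt{\Delta(r,s)}$. Finally, $\rho(s)\le\rho(r)+s-r$ gives $\rho(s)^{1/4}\le C\sqrt{\Delta(r,s)}$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 The limit costs

Consider a history and $t^*<s'<s$. Lemma 3 with a window of zero length, (8) and Pinsker's inequality give $\mathrm E|Z_{s',s}-1|\le C\sqrt{s-s'}$. This holds for the Poisson background, with or without one added agent. Hence, for every plan from $t\le s'$,

$$|J^{s'}_t(\Gamma)-J^s_t(\Gamma)|\le C\sqrt{s-s'}. \tag{12}$$

The same bound holds in total variation for the laws defining $\mathbb Q^{(t)}$. So the limits in Section 4.2 exist. By Lemma 2 and (12), $J_t(\Gamma)$ is jointly continuous in $(t,\Gamma)$. By Lemma 1(a,b), the minimum $v$ is attained and continuous.

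Write $\mu^N_t=[\Lambda^N]_t$. Suppose that profiles and references satisfy

$$\begin{gathered}n(t)\to\infty\ \ (t<t^*),\qquad\delta_{\mu^N_t}dt\to\nu_t\,dt\ \text{ on }[0,t^*],\\ \bar z^N\to\bar z\ \text{ a.e. on }(t^*,T),\qquad\Lambda^N_s\to\Lambda_s\ \ (s\in D).\end{gathered}\tag{13}$$

Then $\rho(t^*)\to0$, so $\limsup_N\Delta(t^*,s)\le\sqrt{s-t^*}$ for $s\in D$. The profiles converge to the history. Before $t^*$, this follows from the law of large numbers under $P$ and the entropy bound. After $t^*$, it follows from Theorem 1(b) and Lemma 2 on letting $s\downarrow t^*$.

By (4), the fields also converge. Let $t_N\to t\le t^*$ with $n(t_N)\to\infty$. Let $\Lambda'$ be revisions at $t_N$ with $\Lambda'_{t_N}/n(t_N)\to\Gamma$. Theorem 1(c), Lemma 2 and (12) give

$$\mathcal J^N_{t_N}(\Lambda')/n(t_N)\to J_t(\Gamma). \tag{14}$$

### B.2 Proof of (a)

Use canonical references. By Helly's theorem, $n(t)$ converges in $[0,\infty]$ for every $t$ along a subsequence. Let $t^*$ be the infimum of the times at which the limit is finite. Extract limits of $\delta_{\mu^N_t}dt$ on $[0,t^*]$, and of $\Lambda^N_q$ for rational $q>t^*$. For $s>q$, let $\Lambda_s$ be obtained by restricting the latter limit to $\{\tau>s\}$ and applying $\theta_s$. By Lemma 1(a), this is a history satisfying (13).

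Take $t_N\to t<t^*$ with $\mu^N_{t_N}\to\mu$, or take $t_N=0-$ and $\mu=\mu_0$. We claim that every limit point $\Pi$ of $\Lambda^N_{t_N}/n(t_N)$ is a cohort.

By Lemma 1(b), any plan $\Gamma$ from $(t,\mu)$ is a limit of plans from $(t_N,\mu^N_{t_N})$. Letting the survivors follow these plans defines revisions. Definition 1, Theorem 1(a) and (14) give $J_t(\Pi)\le J_t(\Gamma)$.

Next let $r>t$ satisfy $\Pi(\tau>r)>0=\Pi(\tau=r)$. Along the subsequence, $n(r)\to\infty$ and $\mu^N_r\to[\Pi]_r$. This gives $e\le t^*$ and the consistency condition, proving the claim.

Every point $(t,\mu)$ with $t<t^*$ in the support of $\nu_t\,dt$ is a limit of points $(t_N,\mu^N_{t_N})$. So (E1) and (E2) hold.

For (E3), fix $s\in D$, $t\in[s,T)$, and a revision $\Gamma$ of $\Lambda_s$ at $t$. Choose $t_N\downarrow t$ so slowly that $n(t_N)\to|\Lambda_t|$. Lemma 1(c) gives revisions of $\Lambda^N_s$ at $t_N$ converging to $\Gamma$. Their conditional laws given the past on $[s,t_N]$ define revisions of $\Lambda^N$. Theorem 1(c) and Lemma 2 yield

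$$V_t^s(\Lambda_s)-V^s_t(\Gamma)\le C(1+|\Lambda_t|)(s-t^*)^{1/4}.\qquad\square$$

### B.3 Proof of (b)

Let $G(t)=\int_t^TA(r)dr$, and let $\psi>0$ be nondecreasing and right continuous. Integration by parts gives

$$\int_a^{a'}\psi A\,dr=\psi(a)G(a)-\psi(a')G(a')+\int_{(a,a']}G\,d\psi. \tag{15}$$

Let $A(r)$ be the total expected running cost of type $k$ at time $r$, and let $\psi=1/(1+n)$. The survivors can leave just after $t$, so $G(t)\le\mathcal R^N(t)\le C\epsilon_N/\psi(t)$. Also $\int d\psi/\psi\le\log(1+N)$. Hence

$$\int_a^{a'}\psi A\,dr\le C\epsilon_N(1+\log N)+C\int_{a'}^T\frac{1+n(r)}{1+n(a')}dr .$$

Take $a<a'<t$ with $t\in B$. By B.2, every limit point of $\Lambda^N_{a'}/n(a')$ is a cohort. Its lifetime does not contain $t$, so it ends by $t$. The last integral therefore has upper limit at most $t-a'$.

Let $H_k(r)$ be the left side of (7) at time $r$. For $r<t^*$, Lemma 4 and (8) give

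$$\psi(r)A(r)\ge\int_{E_k}h(r,x,\mu^N_r(\varphi))\,\mu^N_r(dx)-o(1),$$

with a bounded error term. Thus $\int_a^{a'}H_k\le C(t-a')$. Letting $a'\uparrow t$ gives $\int_a^tH_k\le0$ for all $a<t$. Lebesgue differentiation proves (7). Existence follows from Proposition 1. $\square$

### B.4 Proof of (c)

Fix an equilibrium. We use two facts.

First, if $\Pi$ is a cohort and $t$ is in its lifetime, then $\Pi_t/|\Pi_t|$ is optimal. Otherwise, replacing this continuation would improve $\Pi$.

Second, $v(t,\mu)=0$ for a.e. $t\in B$ and $\nu_t$-a.e. $\mu$. Indeed, the cohort in (E2) stops at once, unless $t$ is one of the countably many left endpoints of components of $[0,t^*]\setminus B$.

Fix $\eta>0$ and $s\in D$ with $s\le t^*+\eta$. Write $o_\eta$ for quantities that tend to zero with $\eta$, uniformly in time.

*Step 1: cohort blocks.* Choose finitely many lifetimes that cover $[0,t^*]\setminus B$ up to measure $\eta$. Include the lifetime $(0,e_0)$ from (E1). Delete $[0,e_0\vee\eta]$ from the others. Discard redundant intervals and trim the rest from the left until they are disjoint. Then shorten each slightly at both ends, keeping the initial endpoint $0$ and losing total length at most $\eta$.

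On each resulting block, use the corresponding cohort. Condition it on survival to the start of the block, except for the initial cohort. Force it to stop by the end of the block. At that time $t$, its original remaining life is at most $\eta$, so $v(t,[\Pi]_t)\ge-C\eta$.

*Step 2: filler blocks.* A *filler* starts from a given law, uses a constant control, and stops exactly at the end of its block. It moves in the field generated by its own law, which exists by Picard iteration. If $e_0=0$, begin with a filler from $\mu_0$ on $[0,\eta\wedge s)$. In that case $v(0,\mu_0)=0$.

The uncovered part of $[0,s)$ differs from $B$ by measure at most $C\eta$. Cut it into intervals $I$ of length at most $\eta$.

- If $|I\cap B|>0$, approximate $|I\cap B|^{-1}\int_{I\cap B}\nu_t\,dt$ within $\eta$ by a finitely supported measure. Choose each atom $\mu$ so that $v(t',\mu)=0$ for some $t'\in I$. Divide $I$ in proportion to the weights, and assign one atom to each piece.
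- If $|I\cap B|=0$, reuse the most recently assigned law, or the final law of the preceding cohort block if that is more recent. This law satisfies $v\ge-C\eta$ at a time within $C\eta$ of $I$.

Mollify each assigned law within $\eta$ and start a filler from it.

We now have blocks $[s_j,s_{j+1})$, $0\le j<J$, with $s_0=0$ and $s_J=s$, and plans $\Pi^j$. On block $j$, $\Pi^j(\tau>t)$ is bounded away from zero. Put $\mu^\eta_t=[\Pi^j]_t$ and $\bar z^\eta_t=\mu_t^\eta(\varphi)$ there, and put $\bar z^\eta=\bar z$ after $s$. By construction, $\delta_{\mu^\eta_t}dt\to\nu_t\,dt$ as $\eta\to0$.

Let $J^{s,\eta}$ denote (6) with $\bar z^\eta$ and $\Lambda_s$. The two facts above and the uniform continuity of $v$ give, on block $j$,

$$J^{s,\eta}_t(\Pi^j_t/|\Pi^j_t|)\le v(t\wedge t^*,\mu_t^\eta)+o_\eta. \tag{16}$$

This includes $t=0-$. On the other hand, every plan from $(t,\mu)$ with $t\le s$, in the field of $\bar z^\eta$, satisfies

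$$J^{s,\eta}_t(\Gamma)\ge v(t\wedge t^*,\mu)-o_\eta. \tag{17}$$

To see this, take any sequence $\eta\to0$ and extract convergent times and plans by Lemma 1(a). Replace $s$ by a fixed $\hat s\in D$ using (12). Pass to the limit by Lemma 2, and let $\hat s\downarrow t^*$. The costs converge to the cost of the limit plan, which is at least $v$.

*Step 3: the finite population.* Put $M_j=N^{3^{-j}}$ for $j<J$, and $M_J=1$. Each agent privately draws a group at time $0$. For $j\ge1$, group $j$ has expected size $C_\eta M_j$ in each subpopulation. All other agents form group $0$ and follow $\Pi^0$, conditioned on their type.

An agent of group $j\ge1$ waits with a constant control until $s_j$. It then stays with a probability depending on $X_{s_j}$, and otherwise stops. Those who stay follow $\Pi^j$, or $\Lambda_s$ if $j=J$. By Lemma 1(d), the target initial densities are bounded and the waiting agents' density is bounded below. So for $C_\eta$ large, the retained intensity can be made exactly $M_j\Pi^j$, or $\Lambda_s$ if $j=J$.

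All these plans are specified in the field of $\bar z^\eta$. On block $j$,

$$\Lambda^N_t=M_j\Pi^j_t+O(M_j^{1/3})$$

in total variation, with constants depending on $\eta$. After $s$, $\Lambda^N_t=\Lambda_t$. Hence $\bar z^\eta$ satisfies (4) for large $N$, and $\Delta(s,s)\to0$. Theorem 1(c), (16), (17) and (E3) give

$$\limsup_N\ \sup_t\frac{\mathcal R^N(t)}{1+n(t)}\le o_\eta+\epsilon_s .$$

Let $\eta=\eta_N\to0$ sufficiently slowly. Then the regret per survivor vanishes and (13) holds. $\square$

## Appendix C. Proofs for the Examples

### C.1 Proof of Proposition 2

Write $y=\mu(E_2)$, and denote $\nu_t$-averages by bars. Throughout, $\eta_0$ is small in terms of $c_1,c_2,\pi_2$.

*Step 1: $B$ is null.* At a.e. $t\in B$ we have $v(t,\mu)=0$ for $\nu_t$-a.e. $\mu$. Compare with the plan in which type $k$ stays for a short time. Lebesgue differentiation gives $\overline{y^2}\ge c_k-\eta_0$ for every type present. Some type is present, so $\overline{y^2}>0$, and therefore type 2 is present. Together with (7), this gives

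$$\overline{y^2}\ge c_2-\eta_0,\qquad\overline{(1-y)(y^2-c_1)}\le\eta_0,\qquad\overline{y(y^2-c_2)}\le\eta_0 .$$

Choose $0<\lambda<(1-\sqrt{c_2})(c_2-c_1)$. The polynomial

$$(1-y)(y^2-c_1)+(1+\lambda)y(y^2-c_2)-(y^2-c_2)=(1-y)(c_2-c_1)+\lambda y(y^2-c_2)$$

is strictly positive on $[0,1]$. Its average is at most $4\eta_0$, which is impossible for small $\eta_0$.

*Step 2: $t^*=0$.* Take a cohort ending at $e$, with surviving masses $a_1(r),a_2(r)$ of the two types. Either type may stop at $r$, so optimality gives

$$\int_r^ea_k\,(y^2-c_k-\eta_0)\le0$$

for each $r$ in the lifetime. If $a_1(r)=0$, then $y=1$ on $(r,e)$, contradicting the case $k=2$. So (15) applies with $\psi=1/a_1$. It gives $\int_r^{r'}(y^2-c_1-\eta_0)\le C(e-r')$, and hence $\int_r^e(y^2-c_1-\eta_0)\le0$.

By Step 1, any interval $(r,t^*)$ is, up to arbitrarily small measure, a finite disjoint union of terminal segments of lifetimes. Therefore

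$$\int_r^{t^*}(y^2-c_1-\eta_0)\le0\qquad\text{for all }r<t^*. \tag{18}$$

A type 2 agent thus gains at least $(c_2-c_1-2\eta_0)(t^*-r)$ by postponing its exit from $r$ to $t^*$. So in the cohort of (E1), all type 2 agents stay until $t^*$. Then $y\ge\pi_2$ on $(0,t^*)$, which contradicts (18) unless $t^*=0$.

*Step 3: type 2 is present in the endgame.* The cohort of (E1) now stops at once, so $v(0,\mu_0)=0$. If the endgame had no type 2 agents, a type 1 agent staying until $T$ would have cost at most $-(c_1-\eta_0)T<0$. This is a contradiction. $\square$

### C.2 Proof of Proposition 3

Put $a=p/(1-p)$, $g=c-p^2=(1-p)^2-c>0$, and $J=\lfloor(1-\alpha)\log N/\log(1/a)\rfloor$. Divide $[0,T)$ into phases $j=0,\dots,J$, of lengths $h_j$. Type 1 is the majority in even phases and type 2 in odd phases.

Exit times are drawn independently of the states. In phase $j<J$, a majority agent is present with probability $a^j$, and a minority agent with probability $a^{j+1}$. In phase $J$ these probabilities are $a^J$ and $0$. So a type exits only at the ends of its majority phases, apart from type 2 exits at time $0$.

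The expected running cost of an agent who is present does not depend on its strategy. In phase $j$, call it $-g_j$ for the majority and $l_j$ for the minority. Binomial concentration gives $g_j,l_j=g+O((Na^j)^{-1/2})$ for $j<J$. Also $g_J=c$ and $l_J\to1-c$.

Choose the lengths so that $h_{j+1}g_{j+1}=h_jl_j$ and $\sum_jh_j=T$. Each loss in a minority phase $j<J$ is then exactly recovered in the next phase. Every exit time that is used therefore minimizes the agent's cumulative expected cost, and the profile is Nash.

Since $\sum_{j<J}(Na^j)^{-1/2}=O(N^{-\alpha/2})$, we have $h_j\sim T/J$ uniformly for $j<J$, and $h_J\to0$. Both limits follow. $\square$

## Appendix D. Proof of Theorem 3

*Part (a).* Put $\kappa=\log N/(4T)$. Restrict each type to strategies $R$, in the zero field, for which $e^{\kappa t}R(\tau>t)$ is nondecreasing on $[0,T)$ and at least $1$. This set is nonempty, convex and compact. As in Proposition 1, the restricted game has an equilibrium profile.

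Take any revision at $t$. On $\{\tau>t\}$, delay the exit by an independent exponential time of rate $\kappa$, capped at $T$. For $t\le r<T$, the new survival probability times $e^{\kappa r}$ equals $\mathrm E[1_{\tau>t}e^{\kappa(r\wedge\tau)}]$. This is nondecreasing in $r$, so the delayed strategy is allowed. The delay leaves the system unchanged until $\tau$, and costs at most $CP^N(\tau_i>t)/\kappa$. Thus the profile is persistently $(C/\kappa)$-Nash.

Cauchy–Schwarz applied to one agent's Girsanov density gives $e^{-\kappa T}\le CP_i(\tau>t)^{1/2}$ for $t<T$. So $n(t)\ge\sqrt N/C$ and $\rho(T)\le CN^{-1/2}$. Theorem 1(a) gives the bound on $E^NN_t$.

Now take an informed revision. Under $Q^{-i}$, the deviator's marginal law is a mixture of revisions, hence an ordinary revision. Estimate (11) with $s=T$ applies to both the informed and the ordinary revision, with the same main term. So information adds at most $C(1+n(t))N^{-1/8}$ to the regret.

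*Part (b).* Suppose the claim fails. Then along a subsequence there are profiles that are persistently $\epsilon_N$-Nash against informed deviations, with $\epsilon_N\log N\to0$. By B.2 and B.3, we may assume (13) for a solvent equilibrium. By Proposition 2, there are $0<t<t'$ in $D$ such that $\Lambda_{t'}$ gives mass $m>0$ to type 2.

Let $A$ be the event that exactly one agent is present at $t$, that it has type 2, and that it stays beyond $t'$. Then $P(A)\to me^{-|\Lambda_t|}>0$. The relative entropy of $P$ with respect to $P^N$ is bounded, so

$$P^N(A)\ge\exp\big(-(C+\log2)/P(A)\big)$$

is bounded away from zero.

Consider the informed revision in which a type 2 agent who is alone at $t$ leaves by time $(t+t')/2$. Such an agent has running cost at least $1-c_2-\eta_0>0$. The total gain is therefore at least

$$\tfrac12(t'-t)(1-c_2-\eta_0)P^N(A).$$

But the regret at $t$ is at most $C\epsilon_N(1+n(t))$, which tends to zero. This is a contradiction. $\square$
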